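# Decay T-SVD of Third Order Tensors and Universality of the Nonnegative Phase Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Yu based their T-singular values on the decay T-SVD, a T-SVD whose middle factor is nonnegative and ordered in every frontal slice. We study the set of all such middle factors of a tensor. For a Gaussian tensor with slices of fixed size, this set is empty except with exponentially small probability. In general it is universal: modulo shifts and reversal, every compact semialgebraic set occurs up to homeomorphism, already for $1\times1\times p$ integer tensors. In this format the middle factors are the nonnegative periodic signals with prescribed Fourier magnitudes, so we obtain a universality theorem for the crystallographic phase problem with positivity. It follows that both existence and non-uniqueness of a solution are complete for the existential theory of the reals.

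**Key words.** T-SVD, T-singular value, phase retrieval, universality, existential theory of the reals

## 1 Introduction

Let $\mathcal A\in\mathbb R^{m\times n\times p}$ be given, and put $r=\min\{m,n\}$. A T-SVD of $\mathcal A$ is a factorization
$$\mathcal A=\mathcal U*\mathcal S*\mathcal V^\top, \tag{1.1}$$
where $*$ is the T-product, $\mathcal U$ and $\mathcal V$ are real orthogonal tensors, and $\mathcal S$ is f-diagonal [11]. Qi and Yu [16] call (1.1) a *decay T-SVD* if, in every frontal slice $k$,
$$\mathcal S(1,1,k)\ge\mathcal S(2,2,k)\ge\cdots\ge\mathcal S(r,r,k)\ge0. \tag{1.2}$$
We then call $\mathcal S$ a *decay core* of $\mathcal A$. In [16], the T-singular values are the norms of the diagonal tubes of a decay core, and it is stated that every tensor has one.

The construction of Kilmer and Martin [11] gives (1.2) only in the Fourier domain, and its middle factor can have negative entries. This does not settle the matter, because (1.1) allows many other middle factors. Three questions arise.

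1. Which tensors have a decay T-SVD, and how common are they?
2. What can the set of all decay cores of one tensor look like?
3. How hard is it to decide whether a decay core exists, or whether it is unique?

These questions also have a meaning outside tensor computation. If $m=n=1$, then $\mathcal A$ is a vector $a\in\mathbb R^p$, and its decay cores are the solutions of
$$x\ge0,\qquad |\hat x(k)|=|\hat a(k)|\quad\text{for all }k, \tag{1.3}$$
where the hat denotes the discrete Fourier transform (DFT). This is the discrete crystallographic phase problem, with positivity as the only prior information.

Our main result, Theorem 5.1, answers the second question. From any system of quadratic inequalities on a cube we construct, in polynomial time, an integer vector $a$ such that the solution set of (1.3), modulo shifts and reversal, is homeomorphic to the solution set of the system. It has the following consequences.

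- Every compact semialgebraic set occurs, and every real algebraic number can be forced into the field generated by a solution.
- Existence of a decay T-SVD is $\exists\mathbb R$-complete for every fixed $m$ and $n$. So is the problem of whether a given nonnegative signal fails to be determined by its Fourier magnitudes.
- A nonnegative signal can be determined by its Fourier magnitudes while a well separated one matches them to doubly exponential accuracy.

Section 2 collects some facts on convolution. In Section 3 we characterize decay cores and show that they are rare. The construction is given in Section 4, and the universality theorem is proved in Section 5. Section 6 treats the decision problems.

### 1.1 Related Works

**T-SVD and its middle factor.** Qi, Ling, Liu and Ouyang [15] proved that the Kilmer–Martin middle factor is invariant under orthogonal equivalence. Ling, Liu, Ouyang and Qi [12] characterized these factors and observed that they need not be nonnegative. In [12] the T-singular values are read from the Kilmer–Martin factor, and that definition is not affected by our results. We know of no work asking when another middle factor satisfies (1.2).

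**Phase retrieval.** Signals with equal Fourier magnitudes differ by convolution with a unit of modulus one; see Rosenblatt [19]. The view of (1.3) as the intersection of a torus with an orthant is developed in [2]. For the periodic problem and its practical difficulty, see [5, 7]. NP-hardness is known for related problems, such as Fourier phase retrieval with a prescribed first sample [20] and phase retrieval with general frames [8]. In the aperiodic one-dimensional problem there are only finitely many solutions modulo the trivial ambiguities [4], although positivity need not single one out [3]. Thus periodicity is essential for our theorem. We know of no earlier universality or $\exists\mathbb R$-hardness theorem for (1.3).

**Universality theorems.** Such theorems begin with Mnëv [14]. The closest to ours concern planar linkages [10, 21] and nonnegative matrix factorization [22]. Recently, a constrained nonnegative Gram feasibility problem was shown to be $\exists\mathbb R$-complete [13]. In those problems an instance may constrain individual unknowns. Problem (1.3) asks for a nonnegative circulant matrix $X$ with $XX^\top$ prescribed. It has no side constraints and is invariant under all shifts. Propositions 4.1 and 4.2 overcome these two obstacles.

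**Borrowed ideas.** Supports with distinct differences are a standard tool in uniqueness proofs for phase retrieval [17]. Proposition 4.3 uses a difference of two squares, as in the Peaucellier inversor, and then obtains a square from three inversions, as in [10]. We apply these devices at all frequencies at once.

### 1.2 Notations

Frontal slices are indexed by $\mathbb Z_p=\{0,\dots,p-1\}$ and denoted by $A^{(g)}$. The Fourier slices are
$$\hat A^{(k)}=\sum_g e^{-2\pi\mathrm i kg/p}A^{(g)}.$$
A *tube* is a $1\times1\times p$ tensor, regarded as a function on $\mathbb Z_p$. The diagonal tubes of an f-diagonal tensor $\mathcal S$ are $s_1,\dots,s_r$. Inequalities between tubes are entrywise, so (1.2) reads $s_1\ge\cdots\ge s_r\ge0$.

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP. An input tensor is given by the list of all its entries.

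## 2 Tubes and Convolution

By [11], the DFT turns the T-product into the slicewise matrix product, and the transpose into the slicewise conjugate transpose. A real tensor is orthogonal if and only if all its Fourier slices are unitary.

For tubes, the T-product is cyclic convolution and $x^\top(g)=x(-g)$. We use the same notation for real functions on any finite abelian group. The unit mass at $g$ is $\delta_g$, the identity is $\delta=\delta_0$, and $\mathbf 1$ is the constant function one.

The equations $|\hat x|=|\hat a|$ and $x*x^\top=a*a^\top$ are equivalent. In particular, $u$ is orthogonal if and only if $|\hat u|=1$ everywhere. In that case $\|u\|_2=1$ and $\hat u(0)=\sum_gu(g)=\pm1$. If also $u\ge0$, then $\|u\|_1=\|u\|_2=1$, so $u$ is a unit mass.

**Definition 2.1** (Spread Family) Elements $\gamma_1,\dots,\gamma_K$ of $\mathbb Z_d$ are *spread* if $\sum c_i\gamma_i\ne0$ for every nonzero integer vector $c$ with $\|c\|_1\le6$.

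**Lemma 2.2** *If $d\ge21(2K)^5$, then $K$ spread elements of $\mathbb Z_d$ can be found in time polynomial in $d$.*

**Proof** Choose them one at a time. Suppose that $j<K$ have been chosen. Their combinations with $\|c\|_1\le5$ take at most $(2j+1)^5$ values $z$. The next element $\gamma$ only has to avoid the equations $e\gamma=z$ with $1\le e\le6$. Each equation has at most $e$ solutions, so fewer than $21(2K)^5$ elements are excluded. $\Box$

## 3 Decay Cores

The following criterion is a form of the orthogonal equivalence theorem of [12, 15].

**Proposition 3.1** *A real f-diagonal tensor $\mathcal S$ occurs in a T-SVD of $\mathcal A$ if and only if, for every $k$, the numbers $|\hat s_1(k)|,\dots,|\hat s_r(k)|$ are the singular values of $\hat A^{(k)}$ in some order.*

**Proof** Necessity follows by taking the DFT of (1.1). Conversely, the condition gives unitary matrices with $\hat A^{(k)}=\hat U^{(k)}\hat S^{(k)}(\hat V^{(k)})^H$. If $k=-k$, both slices are real and we take real orthogonal matrices. For each other pair $\{k,-k\}$, we choose the matrices at $k$ and use their conjugates at $-k$. The inverse DFT gives real orthogonal tensors $\mathcal U$ and $\mathcal V$. $\Box$

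For a decay core, the numbers $\hat s_i(0)=\|s_i\|_1$ are nonincreasing. Hence
$$|\hat s_i(k)|\le\|s_i\|_1=\sigma_i(\hat A^{(0)}), \tag{3.1}$$
where $\sigma_i$ denotes the $i$th largest singular value.

Two examples show that the existence and independence statements of [16] fail when (1.2) is read literally. By (3.1), the tube $(1,-1)$ has no decay T-SVD. For $m=n=p=2$, the pairs
$$s_1=(1,1),\ s_2=(1,0)\qquad\text{and}\qquad s_1=(\tfrac32,\tfrac12),\ s_2=(\tfrac12,\tfrac12)$$
are decay cores of the same tensor, by Proposition 3.1. Their squared tube norms are $2,1$ and $\frac52,\frac12$.

**Definition 3.2** (Core Space) Two decay cores are *equivalent* if one is obtained from the other by applying the same map $x\mapsto\delta_g*x$, or the same map $x\mapsto\delta_g*x^\top$, to all diagonal tubes. The *core space* $\mathrm M(\mathcal A)$ is the set of equivalence classes of decay cores of $\mathcal A$, with the quotient topology.

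The core space is the quotient of a compact subset of a Euclidean space by a finite group, so it is compact and Hausdorff. We now show that it is usually empty.

**Theorem 3.3** *Let all entries of $\mathcal A\in\mathbb R^{m\times n\times p}$ be independent standard normal variables. Then $\mathcal A$ has a decay T-SVD with probability at most $Ce^{-cp}$, where $C,c>0$ depend only on $m$ and $n$.*

**Proof** We may assume $p\ge3$. Put $d=\lfloor(p-1)/2\rfloor\ge p/4$ and
$$\rho(\mathcal A)=p^{-1/2}\big(\|\hat A^{(1)}\|_F,\dots,\|\hat A^{(d)}\|_F\big).$$
By Parseval's identity, $\rho$ is $1$-Lipschitz. The coordinates of $\rho(\mathcal A)$ are independent with law $\chi_{2mn}/\sqrt2$. Let $C_0$ bound the density of this law, and let $0<\theta\le1$.

Suppose that $\mathcal S$ is a decay core. Then $\rho(\mathcal S)=\rho(\mathcal A)$. By (3.1), the sum of the entries of $\mathcal S$ is at most $\sqrt r\,\|\hat A^{(0)}\|_F$. This bound exceeds $\theta p$ with probability
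$$\mathbb P(\chi^2_{mn}>\theta^2p/r)\le2^{mn/2}e^{-\theta^2p/(4r)}.$$

Outside this event, round the entries of $\mathcal S$ down to integers. The result $\mathcal S'$ satisfies $\|\mathcal S-\mathcal S'\|_F^2\le\theta p$. It consists of $rp$ nonnegative integers with sum at most $p$, so there are at most $2^{(r+1)p}$ possibilities for it. Thus $\rho(\mathcal A)$ lies in one of at most $2^{(r+1)p}$ fixed balls of radius $\sqrt{\theta p}$ in $\mathbb R^d$.

Each ball has volume at most $(2\pi e\theta p/d)^{d/2}$, and hence probability at most $(8\pi e\theta C_0^2)^{d/2}$. If $\theta$ is small enough in terms of $m$ and $n$, the union has probability at most $2^{-p}$. $\Box$

## 4 The Construction

We proceed in three steps. First, one tube is made to encode many inequalities $u*b_k\ge0$ for a common orthogonal tube $u$. Second, these shift invariant inequalities are made to encode arbitrary linear inequalities on several orthogonal tubes. Third, orthogonality is used to multiply variables.

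### 4.1 Packing Many Tubes Into One

Let $H$ be a cyclic group of order $h$, and let $w=\delta+\mathbf 1\in\mathbb R^H$. Since $\hat w>0$, the tube $w$ is invertible. For orthogonal $u$ we have $u*w=u+\hat u(0)\mathbf 1$, which is nonnegative if and only if $\hat u(0)=1$.

Let $b_1,\dots,b_K\in\mathbb Q^H$ with $b_1=b_2=b_3=w$, and put
$$U=\{u\in\mathbb R^H:\ u\text{ is orthogonal and }u*b_k\ge0\text{ for all }k\}.$$
This set is invariant under shifts.

Take $d=21(2K)^5$ and $p=hd$. Identify $H$ with the subgroup $d\mathbb Z_p$, so that $\mathbb Z_p/H=\mathbb Z_d$, and extend functions on $H$ by zero. Choose integers $\gamma_1,\dots,\gamma_K$ whose residues form a spread family $\Gamma\subset\mathbb Z_d$. Define
$$a=\sum_{k=1}^K\delta_{\gamma_k}*b_k\in\mathbb Q^{\mathbb Z_p}. \tag{4.1}$$
We call the coset $\gamma_k+H$ the $k$th *block*.

**Proposition 4.1**

1. *If $x$ is supported on the blocks, then each $\delta_g*x$ with $g\notin H$, and each $\delta_g*x^\top$, vanishes on at least one of the first three blocks.*
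2. *The map $u\mapsto u*a$ induces a bijection from the set of shift orbits in $U$ onto $\mathrm M(a)$.*

**Proof** In $\mathbb Z_d$, a nonzero difference $\gamma_i-\gamma_j$ determines the ordered pair $(i,j)$, and a sum $\gamma_i+\gamma_j$ determines the unordered pair. Hence $|(g+\Gamma)\cap\Gamma|\le1$ for $g\ne0$, and $|(g-\Gamma)\cap\Gamma|\le2$ for all $g$. This proves the first statement.

If $u\in U$, then $u*a$ is nonnegative and has the Fourier magnitudes of $a$. So it is a decay core. It vanishes on none of the first three blocks. By the first statement, $u*a$ and $u'*a$ can be equivalent only through a shift by some $g\in H$. Since $w$ is invertible, this happens exactly when $u'=\delta_g*u$.

It remains to prove surjectivity. Let $x\ge0$ satisfy $x*x^\top=a*a^\top$, and let $Z\subset\mathbb Z_d$ be the image of its support. There is no cancellation in $x*x^\top$, so $Z-Z\subset\Gamma-\Gamma$. After a shift, $0\in Z$. Every other element of $Z$ is then $\gamma_i-\gamma_j$ for a unique pair $(i,j)$ with $i\ne j$.

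Let $(i,j)$ and $(k,l)$ be two such pairs. For some indices $s$ and $t$,
$$\gamma_i+\gamma_l+\gamma_s=\gamma_j+\gamma_k+\gamma_t\quad\text{in }\mathbb Z_d.$$
As $\Gamma$ is spread, the multisets $\{i,l,s\}$ and $\{j,k,t\}$ agree. If $i\ne k$ and $j\ne l$, then the first has at least two members outside $\{j,k\}$, while the second has at most one. Therefore $i=k$ or $j=l$.

If two distinct pairs share one coordinate, every further pair must share that coordinate too, since it cannot agree with both in the other coordinate. So all pairs have the same first coordinate, or all have the same second coordinate. Thus $Z\subset\gamma_i-\Gamma$ or $Z\subset\Gamma-\gamma_j$ for some index. Replacing $x$ by an equivalent tube, we may write
$$x=\sum_k\delta_{\gamma_k}*x_k,\qquad x_k\in\mathbb R^H,\quad x_k\ge0.$$

Compare $x*x^\top$ and $a*a^\top$ on the coset $\gamma_k-\gamma_l+H$. This gives
$$x_k*x_l^\top=b_k*b_l^\top\qquad(k\ne l). \tag{4.2}$$
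For $k\le3$, write $x_k=u_k*w$. Then $u_k*u_l^\top=\delta$ for distinct $k,l\le3$. By uniqueness of inverses, $u_1=u_2=u_3=:u$, and $u$ is orthogonal. Taking $l=1$ in (4.2), we get $x_k=u*b_k$ for the remaining $k$. Hence $u\in U$ and $x=u*a$. $\Box$

### 4.2 Imposing Linear Inequalities

Fix an integer $t\ge1$; we shall need only $t=6$ and $t=7$. Let $L=2^t$ and let $q$ be odd, so that $H=\mathbb Z_L\times\mathbb Z_q$ is cyclic. Write
$$O_q=\{v\in\mathbb R^{\mathbb Z_q}:\ v\text{ is orthogonal and }\hat v(0)=1\}.$$

Let $\mu_j$ be the uniform probability vector on the subgroup $2^j\mathbb Z_L$. Put $e_0=\mu_0$ and $e_j=\mu_j-\mu_{j-1}$ for $1\le j\le t$. Then $\hat e_j$ is the indicator of the frequencies of order exactly $2^j$. In particular, the rational vectors $e_j$ are nonzero and mutually perpendicular. For $v=(v_1,\dots,v_t)\in(\mathbb R^{\mathbb Z_q})^t$, define
$$\Phi(v)=e_0\otimes\delta+\sum_{j=1}^te_j\otimes v_j\in\mathbb R^H.$$
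We have $\Phi(\delta,\dots,\delta)=\delta$. The affine map $\Phi$ has the rational linear left inverse $\Psi$ given by
$$\Psi(u)_j(g)=\langle u(\cdot,g),e_j\rangle/\|e_j\|_2^2.$$

**Proposition 4.2** *Let $P\subset(\mathbb R^{\mathbb Z_q})^t$ be defined by rational affine inequalities $\ell_1\ge0,\dots,\ell_R\ge0$. One can construct in polynomial time an integer tube $a$, equal to a positive integer $D$ times a tube of the form (4.1), with the following properties.*

1. *The map $v\mapsto\Phi(v)*a$ induces a homeomorphism from $P\cap O_q^t$ onto $\mathrm M(a)$. The entries of $v$ are rational affine functions of those of $\Phi(v)*a$.*
2. *For every $v\in O_q^t$, the tube $\Phi(v)*a$ has $R$ entries equal to $D\ell_1(v),\dots,D\ell_R(v)$, and its other entries are nonnegative. In particular, $a\ge0$ if $(\delta,\dots,\delta)\in P$.*

**Proof** The two *marginals* of $u\in\mathbb R^H$ are obtained by summing over one factor of $H$. Call $u$ *centered* if both equal $\delta$. This means that $\hat u(k,0)=\hat u(0,l)=1$ for all $k,l$.

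The DFT of $\Phi(v)$ at $(k,l)$ is $1$ if $k=0$, and is $\hat v_j(l)$ if $k$ has order $2^j>1$. Hence $\Phi(v)$ is orthogonal and centered if and only if $v\in O_q^t$.

The set $\Phi(P)$ is described by the inequalities $\ell_i(\Psi(u))\ge0$ and $\pm(u-\Phi(\Psi(u)))(g)\ge0$ for $g\in H$. On the hyperplane $\sum_gu(g)=1$, each of them can be written as $\langle c,u\rangle\ge0$ with $c\in\mathbb Q^H$, by multiplying its constant term by $\sum_gu(g)$.

Put $\chi=\delta\otimes\mathbf 1+\mathbf 1\otimes\delta$. As the list $b_1,\dots,b_K$, take three copies of $w$, the tubes $\delta\otimes\mathbf 1$ and $\mathbf 1\otimes\delta$, and, for each of the vectors $c$ above, the tube
$$b_c=c^\top+\|c\|_1(2\cdot\mathbf 1-\chi).$$

Let $u$ be orthogonal with $\hat u(0)=1$. The inequalities given by $\delta\otimes\mathbf 1$ and $\mathbf 1\otimes\delta$ say that its marginals are nonnegative. The marginals are orthogonal, so this holds exactly when both are unit masses. In that case precisely one shift $u_g:=u(\cdot+g)$ is centered. Moreover,
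$$(u*b_c)(g)=\langle c,u_g\rangle+\|c\|_1\big(2-\langle\chi,u_g\rangle\big). \tag{4.3}$$

The number $\langle\chi,u_g\rangle$ is the sum of the values at $0$ of the two marginals of $u_g$. For a shift that is not centered it is at most $1$. Then (4.3) is nonnegative, because $\|u\|_\infty\le1$. For the centered shift it is $2$, and (4.3) equals $\langle c,u_g\rangle$.

Thus $U$ consists of the shifts of the elements of $\Phi(P\cap O_q^t)$, and each orbit contains exactly one such element. Apply Proposition 4.1, and multiply (4.1) by a common denominator $D$. We get a continuous bijection from the compact set $P\cap O_q^t$ onto the Hausdorff space $\mathrm M(a)$, hence a homeomorphism.

The first block of $\Phi(v)*a$ is $D(\Phi(v)+\mathbf 1)$, from which $\Psi$ recovers $v$. The second statement follows from (4.3). Finally, $K$, $d$, $p$ and the bit lengths of all entries are polynomial in the size of the input. $\Box$

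### 4.3 Multiplying the Variables

Let $f_1,\dots,f_J$ be rational polynomials of degree at most two, and let
$$\Omega=\{y\in[-1,1]^N:\ f_1(y)\ge0,\dots,f_J(y)\ge0\}. \tag{4.4}$$
An equation counts as two inequalities.

**Proposition 4.3** *Let $q=21(2N)^5+1$. One can construct in polynomial time a rational polyhedron $P\subset(\mathbb R^{\mathbb Z_q})^6$ and a rational linear map that sends $P\cap O_q^6$ homeomorphically onto $\Omega$.*

**Proof** Choose spread elements $g_1,\dots,g_N\in\mathbb Z_q$. Put $g_0=3g_1$ and $\varepsilon=1/(8N)$. For $y\in\mathbb R^N$, let
$$z_y=\varepsilon\sum_{i=1}^Ny_i(\delta_{g_i}+\delta_{-g_i}).$$
Its DFT is real, and $|\hat z_y|\le1/4$ if $y\in[-1,1]^N$. Since the family is spread, the tubes $\delta$, $z_y$ and $z_y*z_y$ vanish at $g_0$. For $1\le i,j\le N$, the elements $g_i$ and $g_i+g_j$ are nonzero, and
$$z_y(g_i)=\varepsilon y_i,\qquad (z_y*z_y)(g_i+g_j)=\kappa_{ij}\varepsilon^2y_iy_j. \tag{4.5}$$
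Here $\kappa_{ii}=1$, and $\kappa_{ij}=2$ for $i\ne j$.

*The polyhedron.* Denote the six tubes by $\alpha_j,\beta_j$, for $j=1,2,3$. Write $x^\pm=(x\pm x^\top)/2$. The DFTs of $x^+$ and $x^-$ are $\operatorname{Re}\hat x$ and $\mathrm i\operatorname{Im}\hat x$. Define the following rational linear functions of the six tubes:
$$\xi_j=\frac{5\beta_j^++3\alpha_j^+}4,\qquad \eta_j=\frac{5\beta_j^+-3\alpha_j^+}4,$$
$$y_i=\frac{\xi_1(g_i)-\xi_1(g_0)}{\varepsilon},\qquad y_{ij}=\frac{\xi_3(g_0)-\xi_3(g_i+g_j)}{\kappa_{ij}\varepsilon^2}.$$

Write $x\equiv x'$ if $x-x'$ is constant. This is a rational linear condition, and it says that $\hat x(k)=\hat x'(k)$ for all $k\ne0$.

For $1\le k\le(q-1)/2$, compute a rational vector $\psi_k$ within Euclidean distance $1/2$ of the vector $g\mapsto-\sin(2\pi kg/q)$. For orthogonal $\alpha$, we then have
$$|\langle\alpha,\psi_k\rangle-\operatorname{Im}\hat\alpha(k)|\le\tfrac12. \tag{4.6}$$

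The polyhedron $P$ is defined by four groups of conditions.

- (P1) $5\beta_j^-=3\alpha_j^-$ for $j=1,2,3$.
- (P2) $\xi_1\equiv\delta+z_y$, $\ \xi_2\equiv\delta-z_y$ and $\eta_1+\eta_2\equiv2\eta_3$.
- (P3) $-1\le y_i\le1$ for all $i$, and each inequality of (4.4) holds with every product $y_iy_j$ replaced by $y_{ij}$.
- (P4) $\langle\alpha_j,\psi_k\rangle\ge0$ for all $j$ and $k$.

The linear map is $y=(y_1,\dots,y_N)$.

*The image lies in $\Omega$.* Take a point of $P\cap O_q^6$ and a frequency $k\ne0$. By (P1), the imaginary parts cancel in
$$16=25|\hat\beta_j|^2-9|\hat\alpha_j|^2=25(\operatorname{Re}\hat\beta_j)^2-9(\operatorname{Re}\hat\alpha_j)^2=16\,\hat\xi_j\hat\eta_j.$$
Hence $\hat\eta_j=1/\hat\xi_j$. By (P2),
$$\hat\eta_3=\frac12\left(\frac1{1+\hat z_y}+\frac1{1-\hat z_y}\right)=\frac1{1-\hat z_y^2}.$$
So at every nonzero frequency,
$$\hat\xi_1=1+\hat z_y,\qquad\hat\xi_2=1-\hat z_y,\qquad\hat\xi_3=1-\hat z_y^2. \tag{4.7}$$
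In particular, $\xi_3\equiv\delta-z_y*z_y$. Now (4.5) gives $y_{ij}=y_iy_j$, and (P3) gives $y\in\Omega$.

*Injectivity.* The numbers in (4.7) lie in $[3/4,5/4]$, and
$$\operatorname{Re}\hat\alpha_j=\tfrac23\big(\hat\xi_j-1/\hat\xi_j\big),\qquad\operatorname{Re}\hat\beta_j=\tfrac25\big(\hat\xi_j+1/\hat\xi_j\big). \tag{4.8}$$
Thus $|\operatorname{Re}\hat\alpha_j|\le7/18$ and $|\operatorname{Im}\hat\alpha_j|>9/10$. By (4.6), (P4) and (P1), for $1\le k\le(q-1)/2$ we have
$$\operatorname{Im}\hat\alpha_j=\sqrt{1-(\operatorname{Re}\hat\alpha_j)^2},\qquad\operatorname{Im}\hat\beta_j=\tfrac35\operatorname{Im}\hat\alpha_j. \tag{4.9}$$
The values at $-k$ are the conjugates, and the values at $0$ are $1$. So $y$ determines all six tubes.

*Surjectivity.* Given $y\in\Omega$, define the DFTs of the six tubes by (4.7)–(4.9), with conjugate values at $-k$ and the value $1$ at $0$. At nonzero frequencies, $|\hat\alpha_j|=1$ and
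$$25|\hat\beta_j|^2-9|\hat\alpha_j|^2=4(\hat\xi_j+1/\hat\xi_j)^2-4(\hat\xi_j-1/\hat\xi_j)^2=16.$$
So all six tubes belong to $O_q$. By (4.5) and (4.7), the linear functions $y_i$ and $y_{ij}$ return the coordinates of the given point and their products. Conditions (P1)–(P3) follow, and (P4) follows from (4.6).

The map is a continuous bijection between compact sets, hence a homeomorphism. $\Box$

## 5 The Universality Theorem

We now combine the three steps.

**Theorem 5.1** *Fix $m,n\ge1$. From a description (4.4) of a set $\Omega$, one can construct in polynomial time tensors $\mathcal A\in\mathbb Z^{m\times n\times p}$ and $\mathcal B\in\mathbb Z^{m\times n\times p'}$ with the following properties.*

1. *The core space $\mathrm M(\mathcal A)$ is homeomorphic to $\Omega$. The coordinates of a point of $\Omega$ lie in the field generated over $\mathbb Q$ by the entries of any corresponding decay core.*
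2. *The tensor $\mathcal B$ is a decay core of itself. The core space $\mathrm M(\mathcal B)$ is homeomorphic to the disjoint union of $\Omega$ and one isolated point, which is the class of $\mathcal B$.*

**Proof** First let $m=n=1$. The first statement follows from Proposition 4.3 and Proposition 4.2 with $t=6$.

For the second, add a seventh tube $v_7$ and write $\tau=v_7(1)$. Write all conditions of $P$ as affine inequalities $\ell\ge0$. Let $M_\ell$ be the sum of the absolute values of the coefficients of $\ell$, including its constant term. Define $P'$ by
$$v_7\ge0,\qquad v_7(0)+\tau=1,\qquad v_j(0)+2\tau\ge1\quad(j\le6),$$
$$\ell(v_1,\dots,v_6)+M_\ell(1-\tau)\ge0\quad\text{for all }\ell.$$

On $O_q^7$ all entries have modulus at most one, and the first two conditions say that $v_7\in\{\delta,\delta_1\}$. If $v_7=\delta$, the third condition forces every $v_j=\delta$, and the fourth holds automatically. If $v_7=\delta_1$, the third holds automatically, and the fourth says that $(v_1,\dots,v_6)\in P$. Thus
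$$P'\cap O_q^7=\{(\delta,\dots,\delta)\}\ \sqcup\ \big((P\cap O_q^6)\times\{\delta_1\}\big).$$
Proposition 4.2 with $t=7$ gives a nonnegative integer tube $b$. The isolated point corresponds to $\Phi(\delta,\dots,\delta)*b=b$.

For general $m$ and $n$, place the constructed tube in position $(1,1)$ and set all other tubes to zero. By (3.1), every decay core has $s_2=\cdots=s_r=0$. By Proposition 3.1, the possible $s_1$ are exactly the decay cores of the constructed tube. $\Box$

**Corollary 5.2** *Every compact semialgebraic set is homeomorphic to the core space of an integer tube. For every real algebraic number $\theta$, there is an integer tube with exactly one decay core up to equivalence, and the field generated by the entries of this core contains $\theta$.*

**Proof** A compact semialgebraic set is homeomorphic to a finite simplicial complex [6, Theorem 9.2.1]. After barycentric subdivision, a set of vertices spans a face if and only if each two of them span an edge. The complex is then described by $y\ge0$, $\sum y_i=1$, and $y_iy_j=0$ for all nonedges $\{i,j\}$. This has the form (4.4).

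For the second statement, rescale $\theta$ by a rational number so that $|\theta|\le1$. The equations $y_{i+1}=y_1y_i$ turn the minimal polynomial of $\theta$ into a linear equation. Confine $y_1$ to a rational interval containing $\theta$ and no other root. Then $\Omega$ is a single point with $y_1=\theta$. $\Box$

For example, the nonnegative periodic signals with given Fourier magnitudes can form a Klein bottle, modulo shifts and reversal. Also, a unique decay core need not be expressible by radicals. In contrast, the Kilmer–Martin factor of an integer tube is obtained from roots of unity and square roots.

The next result shows how weak a guarantee uniqueness can be in finite precision.

**Corollary 5.3** *There is a constant $C$ with the following property. For every $N\ge2$, there are nonnegative tubes $b$ and $x$ of a common length at most $N^C$ such that $b$ is integral, $\mathrm M(b)$ is a single point, and*
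$$\max_k\big||\hat x(k)|-|\hat b(k)|\big|\le2^{-2^{N-1}}\|b\|_1,\qquad\|x-b'\|_1\ge N^{-C}\|b\|_1$$
*for every $b'$ equivalent to $b$.*

**Proof** Define $\Omega$ by $y_1=1/2$, $y_{i+1}=y_i^2$ for $i<N$, and $-y_N\ge0$. Then $\Omega$ is empty, so the tube $b$ of Theorem 5.1(2) has a one-point core space. Before denominators are cleared, all numbers in the construction are bounded by a polynomial in $N$. Hence $D\le\|b\|_1\le N^{O(1)}D$.

Without the last inequality, the system has one solution, and its last coordinate is $\zeta=2^{-2^{N-1}}$. Let $v\in O_q^6$ be the point given for this solution by (4.7)–(4.9), and let $u=\Phi(v,\delta_1)$. By Proposition 4.2(2), the tube $u*b$ has exactly one negative entry, equal to $-D\zeta$. Let $x$ be obtained by replacing this entry by zero. Since $|\widehat{u*b}|=|\hat b|$, the first estimate follows.

We claim that $\|u*b-b'\|_1\ge D$. Suppose first that $b'=\delta_g*b$ with $g\in H$. On the first block, the difference is $D(u-\delta_g)$. If $g\ne0$, comparing marginals gives $\|u-\delta_g\|_1\ge2$. If $g=0$, then
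$$\|u-\delta\|_1\ge\|u-\delta\|_2\ge\|e_7\|_2\,\|\delta_1-\delta\|_2=1.$$
In all other cases, Proposition 4.1(1) shows that $b'$ vanishes on a block where the entries of $u*b$ sum to $D(h+1)$. This proves the claim. Hence $\|x-b'\|_1\ge D(1-\zeta)\ge D/2$, which gives the second estimate. $\Box$

## 6 The Cost of Deciding Existence and Uniqueness

### 6.1 Slices of fixed size

We use the following theorem of Abrahamsen, Adamaszek and Miltzow [1]. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution in $[1/2,2]^N$. After the substitution $x=2y$, this shows that nonemptiness of (4.4) is $\exists\mathbb R$-hard.

**Theorem 6.1** *The following problems are $\exists\mathbb R$-complete.*

1. *For any fixed $m,n\ge1$, decide whether a given $\mathcal A\in\mathbb Z^{m\times n\times p}$ has a decay T-SVD.*
2. *For any fixed $m,n\ge2$, decide the same question when all entries of $\mathcal A$ are positive.*
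3. *Given a nonnegative integer tube $b$, decide whether some nonnegative tube not equivalent to $b$ has the same Fourier magnitudes.*

**Proof** Conditions (1.1) and (1.2), together with orthogonality, form a polynomial system of polynomial size. For the third problem, use $x\ge0$, $x*x^\top=b*b^\top$, and $\|x-b'\|_2^2>0$ for the at most $2p$ tubes $b'$ equivalent to $b$. So all three problems belong to $\exists\mathbb R$. The first and third are hard by Theorem 5.1.

For the second, let $a$ be an integer tube. Put $M=\|a\|_1+1$ and $c=M(\delta+\mathbf 1)$. Let $E$ be the $m\times n$ matrix of ones, and let $F$ be the $m\times n$ matrix $(1,-1,0,\dots,0)^\top(1,-1,0,\dots,0)$. The tensor with slices
$$A^{(g)}=c(g)E+a(g)F$$
is positive. The singular values of $\hat A^{(k)}$ are $\sqrt{mn}\,\hat c(k)\ge2M$, then $2|\hat a(k)|<2M$, and then zeros.

If $\mathcal S$ is a decay core, (3.1) gives $s_3=\cdots=s_r=0$ and $|\hat s_2(k)|<2M$ for all $k$. By Proposition 3.1, $|\hat s_2|=2|\hat a|$. Thus $s_2/2$ is a decay core of $a$.

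Conversely, let $x$ be a decay core of $a$. Its entries are at most $|\hat a(0)|<M$. So $s_1=\sqrt{mn}\,c$ and $s_2=2x$, with the other tubes zero, form a decay core of $\mathcal A$. This reduces the first problem for tubes to the second. $\Box$

In particular, none of these problems belongs to NP unless $\mathrm{NP}=\exists\mathbb R$. The lengths $p$ produced by our reduction are composite. We do not know whether Theorems 5.1 and 6.1 remain true when $p$ is required to be prime.

### 6.2 A fixed number of slices

For $p=1$, the matrix SVD is a decay T-SVD. For every other fixed $p$, the freedom of ordering in Proposition 3.1 is a second source of difficulty.

**Theorem 6.2** *Fix $p\ge2$. It is NP-hard to decide whether a nonnegative f-diagonal tensor in $\mathbb Z^{n\times n\times p}$ has a decay T-SVD. If both $p$ and $r=\min\{m,n\}$ are fixed, existence can be decided in polynomial time for all integer tensors.*

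**Proof** Let positive integers $w_1,\dots,w_{3l}$ with sum $lB$ be given in unary. It is NP-hard to decide whether they can be divided into $l$ groups of sum $B$, because 3-Partition is strongly NP-complete [9].

Put $n=lB$ and $\lambda_j=pl(3l+1-j)$. Let $(\alpha_1,\dots,\alpha_n)$ list each $\lambda_j$ exactly $w_j$ times, in nonincreasing order. Let $(\beta_1,\dots,\beta_n)$ list each of $1,\dots,l$ exactly $B$ times. Define
$$T(\alpha,\beta)=\frac\alpha p\mathbf 1+\beta\Big(\delta-\frac1p\mathbf 1\Big).$$
The DFT of this tube is $\alpha$ at frequency $0$ and $\beta$ elsewhere. Let $\mathcal A$ be f-diagonal with tubes $T(\alpha_i,\beta_i)$. Then $p\mathcal A$ is a nonnegative integer tensor, and scaling does not affect existence.

Suppose that $\mathcal S$ is a decay core of $\mathcal A$. By (3.1), $\|s_i\|_1=\alpha_i$. The $w_j$ tubes with sum $\lambda_j$ are entrywise ordered, so they are equal. They therefore share one value $\phi(j)$ of $|\hat s_i(1)|$. By Proposition 3.1, each of $1,\dots,l$ occurs exactly $B$ times among the $|\hat s_i(1)|$. Hence the fibers of $\phi$ form the required groups.

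Conversely, let $\phi:\{1,\dots,3l\}\to\{1,\dots,l\}$ describe such groups. For $j=1,\dots,3l$ in turn, take $w_j$ copies of the nonnegative tube $T(\lambda_j,\phi(j))$. When $j$ increases by one, the first term of $T$ drops by $l$ in every entry, while the second changes by at most $l-1$. So the tubes are ordered. By Proposition 3.1, they form a decay core.

Finally, $r$ numbers are determined up to order by their first $r$ power sums. The condition of Proposition 3.1 is therefore equivalent to
$$\sum_{i=1}^r(s_i*s_i^\top)^j=\operatorname{tr}\big((\mathcal A^\top*\mathcal A)^j\big),\qquad j=1,\dots,r.$$
Here powers are taken in the T-product, and $\operatorname{tr}$ is the sum of the diagonal tubes. For fixed $r$ and $p$, these equations and (1.2) form a system of bounded degree in a bounded number of unknowns. Such a system can be decided in polynomial time [18]. $\Box$

## References

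[1] M. Abrahamsen, A. Adamaszek and T. Miltzow, "The art gallery problem is $\exists\mathbb R$-complete", *Journal of the ACM* **69** (2022) Article 4.

[2] A.H. Barnett, C.L. Epstein, L.F. Greengard and J.F. Magland, "Geometry of the phase retrieval problem", *Inverse Problems* **36** (2020) 094003.

[3] R. Beinert, "Non-negativity constraints in the one-dimensional discrete-time phase retrieval problem", *Information and Inference* **6** (2017) 213-224.

[4] R. Beinert and G. Plonka, "Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes", *Journal of Fourier Analysis and Applications* **21** (2015) 1169-1198.

[5] T. Bendory and D. Edidin, "Toward a mathematical theory of the crystallographic phase retrieval problem", *SIAM Journal on Mathematics of Data Science* **2** (2020) 809-839.

[6] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

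[7] V. Elser, T.-Y. Lan and T. Bendory, "Benchmark problems for phase retrieval", *SIAM Journal on Imaging Sciences* **11** (2018) 2429-2455.

[8] M. Fickus, D.G. Mixon, A.A. Nelson and Y. Wang, "Phase retrieval from very few measurements", *Linear Algebra and Its Applications* **449** (2014) 475-499.

[9] M.R. Garey and D.S. Johnson, *Computers and Intractability*, Freeman, 1979.

[10] M. Kapovich and J.J. Millson, "Universality theorems for configuration spaces of planar linkages", *Topology* **41** (2002) 1051-1107.

[11] M.E. Kilmer and C.D. Martin, "Factorization strategies for third-order tensors", *Linear Algebra and Its Applications* **435** (2011) 641-658.

[12] C. Ling, J. Liu, C. Ouyang and L. Qi, "ST-SVD factorization and s-diagonal tensors", arXiv:2104.05329, 2021.

[13] A. Majumdar, "Constrained nonnegative Gram feasibility is $\exists\mathbb R$-complete", arXiv:2603.19976, 2026.

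[14] N.E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties", in: *Topology and Geometry, Rohlin Seminar*, Lecture Notes in Mathematics **1346**, pp. 527-543, Springer, 1988.

[15] L. Qi, C. Ling, J. Liu and C. Ouyang, "An orthogonal equivalence theorem for third order tensors", arXiv:2103.17259, 2021.

[16] L. Qi and G. Yu, "T-singular values and T-sketching for third order tensors", arXiv:2103.00976, 2021.

[17] J. Ranieri, A. Chebira, Y.M. Lu and M. Vetterli, "Phase retrieval for sparse signals: Uniqueness conditions", arXiv:1308.3058, 2013.

[18] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I", *Journal of Symbolic Computation* **13** (1992) 255-299.

[19] J. Rosenblatt, "Phase retrieval", *Communications in Mathematical Physics* **95** (1984) 317-343.

[20] H. Sahinoglou and S.D. Cabrera, "On phase retrieval of finite-length sequences using the initial time sample", *IEEE Transactions on Circuits and Systems* **38** (1991) 954-958.

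[21] M. Schaefer, "Realizability of graphs and linkages", in: J. Pach, ed., *Thirty Essays on Geometric Graph Theory*, pp. 461-482, Springer, 2013.

[22] Y. Shitov, "A universality theorem for nonnegative matrix factorizations", arXiv:1606.09068, 2016.
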